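\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mb}{\bar M}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{A Square-Root Law for $T$-Private Information Retrieval\\ with Marginally Private Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user who has cached $M$ of $K$ messages retrieves another one, in one round, from $N$ replicated databases, any $T<N$ of which may collude. Chen, Wang and Jafar showed that if the desired index and the cached set must be hidden jointly, then the capacity is that of $T$-private retrieval with $K-M$ messages. They also pointed out an intermediate requirement: the desired index and the cached set are each perfectly hidden, but the pair need not be. Measure cost by expected download, and write the capacity under this requirement as $(1-T/N)/(1-(T/N)^{\kappa})$. We show that for all $0\le M<K$ the effective number of messages $\kappa$ equals $\sqrt{K(K-M)/(M+1)}$, up to factors that depend only on $N$ and $T$. For a fixed number $N\ge2$ of non-colluding databases, with $M$ and $K-M$ both tending to infinity, we also determine the leading constant, which is an explicit Gaussian integral. The schemes are linear and have zero error. The converse covers nonlinear schemes with vanishing error.
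\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{Chor}, a user downloads one of $K$ messages from $N$ replicated databases without revealing which one. The capacity is the largest number of desired bits obtained per downloaded bit when the messages are long. For $0<p<1$ and real $\kappa>0$, let
\[
\Psi(p,\kappa)=\frac{1-p}{1-p^{\kappa}}.
\]
Sun and Jafar showed that the capacity is $\Psi(1/N,K)$ without collusion \cite{SJ}, and $\Psi(T/N,K)$ when any $T<N$ databases may collude (TPIR) \cite{SJT}. A variant whose capacity is $\Psi(T/N,\kappa)$ may therefore be said to have $\kappa$ \emph{effective messages}.

Kadhe et al.\ \cite{Kadhe} considered a user who wants the message with index $\Theta$ and already holds those in a random set $S$ of size $M$, unknown to the databases. When only $\Theta$ must be hidden, their partition scheme achieves the rate $\Psi(1/N,K/(M+1))$ if $M+1$ divides $K$. Wang, Heidarzadeh and Sprintson \cite{WHS} improved the partition scheme in the non-divisible case. When the pair $(\Theta,S)$ must be hidden, Chen, Wang and Jafar \cite{CWJ} proved that the capacity is $\Psi(T/N,K-M)$. Later work has reduced the required message length \cite{EH} and allowed bounded leakage \cite{HB}.

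These two settings are far apart. A user who caches half of the library faces about two effective messages if $S$ may be exposed, and $K/2$ if $(\Theta,S)$ is hidden. In the second case the secret cache is worth no more than a public one.

A requirement between the two was singled out in \cite[Section 3]{CWJ}: the databases learn nothing about $\Theta$ and nothing about $S$, but may learn how they are related. We call this \emph{marginal privacy}. It was observed in \cite{CWJ}, by a single-database example with $K=4$ and $M=1$, that marginal privacy can be cheaper than joint privacy. The example uses the partition scheme. That scheme leaves only $K$ candidates for $S$, so it does not hide $S$ when $2\le M\le K-2$. We know of no earlier characterization of marginal privacy with several databases, even of the order of $\kappa$.

Our first result is that, for fixed $T<N$ and as $M,K-M\to\infty$, the effective number of messages under marginal privacy lies between two explicit multiples of $\sqrt{K(K-M)/M}$. The two constants coincide when $T=1$. Our second result extends the order estimate to all $K$ and $M$. Up to factors that depend on $N$ and $T$, the effective number of messages is the geometric mean of $K-M$ and $K/(M+1)$.

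The scheme and the converse are governed by the same Gaussian hypothesis test. In the scheme, whether a query involves the desired message is correlated with the fluctuation in the number of cached messages that it involves. The converse shows that no other correlation between $\Theta$ and $S$ gives a smaller order, or a smaller constant when $T=1$.

Several ingredients are borrowed. Saving download by an occasional empty query follows Tian, Sun and Chen \cite{TSC}. Non-uniform query supports that differ on cached messages were used in \cite{WHS}, without hiding $S$. MDS-coded queries are standard against collusion \cite{SJT,FGHK}. The entropy inequality that starts our converse is the one used in \cite{SJT,CWJ}.

Section \ref{sec:prob} states the problem and Section \ref{sec:res} states the two theorems. They are proved in Sections \ref{sec:T1} and \ref{sec:T2}. Section \ref{sec:con} concludes.

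{\it Notation:} We write $[K]=\{1,\dots,K\}$, $B^c=[K]\setminus B$ and $y^+=\max(y,0)$, and we omit braces around singletons. A $t$-random set contains each element of $[K]$ independently with probability $t$. The standard normal distribution function is $\Phi$. Entropies are in bits and the divergence $\mathrm{KL}$ is in nats. For numbers $a,b$, $\mathrm{KL}(a\|b)$ is the divergence between Bernoulli laws.

\section{Problem Statement}\label{sec:prob}
The parameters are $(K,M,N,T)$ with $0\le M<K$ and $1\le T<N$. Put
\[
p=T/N,\qquad \Mb=K-M.
\]
Every database stores $W=(W_1,\dots,W_K)$, which are independent uniform messages of $L$ bits each. The pair $(\Theta,S)$ is independent of $W$. The set $S$ is a uniform $M$-subset of $[K]$, and $\Theta$ is uniform in the set $U=S^c$ of uncached indices.

Knowing $(\Theta,S,W_S)$, the user generates random queries $Q_1,\dots,Q_N$. Given $(\Theta,S)$, the pair $(W_S,Q_{[N]})$ is thus independent of $W_U$. Database $n$ returns a string $A_n$ that is a function of $(Q_n,W)$. Its length is determined by $Q_n$ and may be zero. We require
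\begin{align}
\text{[Correctness]}\quad & H(W_\Theta\mid A_{[N]},Q_{[N]},W_S,\Theta,S)=o(L),\label{correct}\\
\text{[Marginal privacy]}\quad & I(\Theta;Q_{\cT},A_{\cT},W)=0\quad\text{and}\quad I(S;Q_{\cT},A_{\cT},W)=0,\label{privacy}
\end{align}
where \eqref{privacy} must hold for every $\cT\subset[N]$ with $|\cT|=T$. This is the model of \cite{CWJ}, with \eqref{privacy} in place of the joint condition $I(\Theta,S;Q_\cT,A_\cT,W)=0$.

Let $D$ be the expected total length of the answers. The rate is $R=\lim_{L\to\infty}L/D$, and the capacity $C$ is the supremum of the achievable rates. Joint privacy implies \eqref{privacy}, so \cite[Theorem 1]{CWJ} gives $C\ge\Psi(p,\Mb)>1-p$. We can therefore define $\kappa$ and $\eps$ by
\begin{equation}\label{kappa}
C=\Psi(p,\kappa)=\frac{1-p}{1-\eps},\qquad \eps=p^{\kappa},
\end{equation}
and we have $\kappa\le\Mb$.

\section{Main Results}\label{sec:res}
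For $0<u<1$ define
\begin{equation}
\gamma(u)=\int_0^{1-u}\frac{\Phi^{-1}(1-u)-\Phi^{-1}(\xi)}{\sqrt{\xi(1-\xi)}}\,d\xi\ \in(0,\infty).
\end{equation}

\begin{theorem}\label{thm:1}
Fix $1\le T<N$ and let $V=1+\binom{N-1}{T}$. As $\min(M,K-M)\to\infty$,
\begin{equation}
\frac{\gamma(T/N)-o(1)}{\ln(N/T)}\sqrt{\frac{K(K-M)}{M}}\ \le\ \kappa\ \le\ \frac{\gamma(1/V)+o(1)}{\ln(N/T)}\sqrt{\frac{K(K-M)}{M}}.
\end{equation}
For $T=1$ we have $V=N$, and hence
\begin{equation}
\kappa=(1+o(1))\,\frac{\gamma(1/N)}{\ln N}\sqrt{\frac{K(K-M)}{M}}.
\end{equation}
\end{theorem}

We make three observations about Theorem \ref{thm:1}.
\begin{enumerate}
\item Numerically, $\gamma(1/2)\approx1.93$. With two databases and half of the library cached, $\kappa$ is asymptotically about $2.8\sqrt K$, compared with $K/2$ under joint privacy. In both settings $C$ tends to $1-p$. As in \cite{CWJ}, the effect of side information lies in the exponent of the gap $C-(1-p)$.

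\item The square root needs more than one database. Consider $N=1$, with zero error and queries independent of the messages. Privacy of $S$ then forces every $M$-set to decode some new message from the answer. By the pliable index coding bound of Liu and Tuninetti \cite[Theorem 2]{LT}, such an answer is at least $\min(M+1,K-M)$ messages long.

\item The converse holds for fixed-length and variable-length answers. The schemes use variable length, since a database sometimes sends nothing.
\end{enumerate}

\begin{theorem}\label{thm:2}
For every $1\le T<N$ there are constants $c_1,c_2>0$, depending only on $N$ and $T$, such that for all $0\le M<K$,
\begin{equation}
c_1\sqrt{(K-M)\cdot\frac{K}{M+1}}\ \le\ \kappa\ \le\ c_2\sqrt{(K-M)\cdot\frac{K}{M+1}}.
\end{equation}
\end{theorem}

Two consequences follow for fixed $T<N$.
\begin{enumerate}
\item Passing from joint to marginal privacy divides the effective number of messages by a factor of order $\sqrt{\min(M+1,K-M)}$.
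\item This order of gain persists when all databases but one collude.
\end{enumerate}

\section{Proof of Theorem \ref{thm:1}}\label{sec:T1}
Put $m=M\Mb/K$ and $\Lambda=\sqrt{K\Mb/M}$. Then
\begin{equation}\label{scales}
\tfrac12\min(M,\Mb)\le m\le\min(M,\Mb),\qquad \Lambda=\frac{\Mb}{\sqrt m}=\frac{K\sqrt m}{M}\ge\sqrt{\Mb}.
\end{equation}
Asymptotic notation refers to $m\to\infty$, except in Lemma \ref{lem:reduce}. By \eqref{kappa}, we must show
\[
(\gamma(p)-o(1))\Lambda\le\ln(1/\eps)\le(\gamma(1/V)+o(1))\Lambda .
\]

\subsection{Achievability}
A small example shows how a query can be correlated with $(\Theta,S)$ while being independent of each component. We then treat arbitrary parameters.

\subsubsection{Example with $(K,M,N,T)=(6,3,2,1)$}
Up to relabeling, $\Theta=1$ and $S=\{4,5,6\}$. The user picks distinct $a,b\in S$ uniformly and picks a row of the table. The two requests are assigned to the two databases in uniformly random order.
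\[
\begin{array}{|c|c|c|}\hline
\text{Probability}&\text{First request}&\text{Second request}\\ \hline
4/9&\text{nothing}&W_1+W_a+W_b\\
1/18&W_4+W_5+W_6&W_1+W_a+W_b\\
4/9&W_2+W_3+W_a&W_1+W_2+\cdots+W_6\\
1/18&W_2+W_3+W_a&W_1+W_2+W_3\\ \hline
\end{array}
\]
In each row, the difference of the answers gives $W_1$ once cached messages are removed.

A database sees the empty request and the full sum with probability $2/9$ each. It sees a triple with $0,1,2,3$ uncached messages with probabilities $\frac1{36},\frac9{36},\frac9{36},\frac1{36}$. There are $1,9,9,1$ such triples, so given $S$ every triple has probability $1/36$. The triples containing $\Theta$ have total probability $10/36$, as do the other ten. So given $\Theta$, every triple again has probability $1/36$. The rate is $9/14$, which exceeds the jointly private capacity $\Psi(1/2,3)=4/7$.

\subsubsection{Arbitrary $(K,M,N,T)$}
A \emph{support law} is a joint law of $(\Theta,S)$ and a set $X\subset[K]$ that is invariant under permutations of $[K]$, and under which $X$ is independent of $\Theta$ and also independent of $S$. For $0\le j<\Mb$ let
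\begin{align*}
f^0_j(x)&=\Pr(\Theta\notin X,\ |X\cap U|=j,\ |X|=x),\\
f^1_j(x)&=\Pr(\Theta\in X,\ |X\cap U|=j+1,\ |X|=x+1).
\end{align*}
In both events $X$ has $j$ elements in $U\setminus\Theta$ and $x-j$ elements in $S$.

\begin{lemma}\label{lem:scheme}
If a support law satisfies
\begin{equation}\label{balance}
(V-1)\sum_{x\ge x_0}f^0_j(x)\le\sum_{x\ge x_0}f^1_j(x)\qquad\text{for all $j$ and $x_0$},
\end{equation}
then $\eps\ge\Pr(X=\emptyset)/N$.
\end{lemma}

\begin{proof}
{\bf Choice of supports.} By \eqref{balance}, matching masses from the largest $x$ downwards gives numbers $\omega_j(x,x')\ge0$, which vanish unless $x\le x'$, such that
\[
\sum_{x'}\omega_j(x,x')=f_j^0(x),\qquad \omega'_j(x'):=f^1_j(x')-(V-1)\sum_x\omega_j(x,x')\ge0 .
\]
Given $(\Theta,S)$, the user draws sets $X_1,\dots,X_V$ as follows. Here $Y$ is a uniform $j$-subset of $U\setminus\Theta$, and $S_0\subset S_1$ are uniform nested subsets of $S$ of sizes $x-j$ and $x'-j$.
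\begin{itemize}
\item For each $(i,j,x,x')$ with $i\in[V]$, with probability $\omega_j(x,x')$: the set $X_i$ is $Y\cup S_0$, and all the other sets are $Y\cup S_1\cup\Theta$.
\item For each $(j,x')$, with probability $\omega_j'(x')$: all $V$ sets are $Y\cup S_1\cup\Theta$.
\end{itemize}
These probabilities sum to one, and each triple $(X_i,\Theta,S)$ has the given support law.

{\bf Scheme description.} View each message as a column of $N-T$ symbols from a large field $\mathbb F$ of characteristic two. Let $\mathcal C\subset\mathbb F^N$ be an $[N,T]$ MDS code with parity-check matrix $\mathsf H$. For each $T$-set $\cT$, exactly one linear form supported in $\cT$ agrees with the first coordinate on $\mathcal C$. If $1\in\cT$, this form is the first coordinate itself, which we call $\lambda_1$. Otherwise its support is all of $\cT$, by the MDS property. So there are exactly $V$ distinct forms $\lambda_1,\dots,\lambda_V$.

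Choose $c\in\mathcal C$ with first coordinate $1$, and an $N\times(N-T)$ matrix $P$ with $\mathsf HP=I$. The rows $\lambda_iP$ are distinct, because for $i\neq i'$ the form $\lambda_i-\lambda_{i'}$ is a nonzero element of the row space of $\mathsf H$. Choose a nonzero row $v$ different from all of them. For each $k$, the set $O_k=\{i:k\notin X_i\}$ is $[V]$, a singleton, or empty. Define
\[
P_k=\begin{cases}
0&\text{if }O_k=[V],\\
P-c\,\lambda_iP&\text{if }O_k=\{i\},\\
c\,v&\text{if }O_k=\emptyset,\ k\ne\Theta,\\
P-c\,v&\text{if }O_k=\emptyset,\ k=\Theta.
\end{cases}
\]
Since $\lambda_ic=1$ for all $i$, we have $\lambda_iP_k\neq0$ exactly when $k\in X_i$.

Let $G_k$ be a uniform invertible matrix of order $N-T$. Let $Z_k$ be an $N\times(N-T)$ matrix whose columns are uniform in $\mathcal C_0$, the subcode with first coordinate zero. All these choices are independent. Database $n$ receives row $n$ of every matrix $P_kG_k+Z_k$, and returns coordinate $n$ of
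\[
\sum_{k=1}^K(P_kG_k+Z_k)W_k .
\]
If all its rows are zero, it sends nothing.

{\bf Correctness.} For $k\in U\setminus\Theta$, the set $O_k$ is $[V]$ or empty, so $\mathsf HP_k=0$. Also $O_\Theta\ne[V]$, so $\mathsf HP_\Theta=I$. The user subtracts the cached terms and applies $\mathsf H$, which gives $G_\Theta W_\Theta$.

{\bf Privacy.} Let $\lambda_i$ be the form of the coalition $\cT$. The restriction of $\mathcal C_0$ to $\cT$ is the kernel of $\lambda_i$ in $\mathbb F^{\cT}$. Condition on $(\Theta,S,X_1,\dots,X_V)$. The coalition's submatrices are then independent over $k$. The $k$-th is uniform among the matrices annihilated by $\lambda_i$ if $k\notin X_i$, and uniform among the remaining matrices if $k\in X_i$. So the conditional law of $Q_\cT$ depends only on $X_i$. Since $(\Theta,S,Q_{[N]})$ is independent of $W$, \eqref{privacy} follows.

{\bf Download.} Database $1$ is silent when $X_1=\emptyset$. Hence $D/L\le(N-\Pr(X=\emptyset))/(N-T)$. Enlarging the field lets $L\to\infty$.
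\end{proof}

It remains to find a support law with enough mass on the empty set.

\begin{lemma}\label{lem:law}
Fix $0<\delta<1$. For all large $m$ there is a support law that satisfies \eqref{balance} and
\[
-\ln\Pr(X=\emptyset)\le(\gamma(1/V)+O(\delta)+o(1))\Lambda .
\]
\end{lemma}

\begin{proof}
We place $\Theta$ in $X$ when $X$ contains unusually many cached indices. We let the probability of the size $|X|$ grow just fast enough that this is likely for each given positive value of $|X\cap U|$.

{\bf Construction.} For an integer $x$ write $\xi=x/K$ and $\sigma(x)=\sqrt{m\xi(1-\xi)}$. For $\xi\le1-\frac1{8V}$ put
\begin{align*}
z(\xi)&=-\Phi^{-1}(\xi)+\delta\xi^{-1/4},&
\zeta(\xi)&=\big(\Phi^{-1}(1-\tfrac1V)-\Phi^{-1}(\xi)\big)^++4\delta\xi^{-1/4},\\
d(x)&=z(\xi)\sigma(x)+m^{1/4},&
r_x&=\frac{\zeta(\xi)\sigma(x)+4m^{1/4}}{M(\xi+1/\Mb)(1-\xi)},
\end{align*}
where the products $z\sigma$ and $\zeta\sigma$ are $0$ at $x=0$. For larger $\xi$ put $r_x=0$. Let $w_0=1$ and $w_{x+1}=(1+r_x)w_x$.

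Choose $x\in\{0,\dots,K\}$ with probability proportional to $w_x+(K/\Mb)\mathbf 1\{x=0\}$. Let $X$ be a uniform $x$-set, and let $S$ be an independent uniform $M$-set. If $|X\cap U|=j$, the excess of cached indices in $X$ is
\[
e_j(x):=\xi\Mb-j=|X\cap S|-\xi M .
\]
Let $\xi_1=1-\frac1{4V}$ and $x_1=\lfloor\xi_1K\rfloor$. If $x>x_1$, choose $\Theta$ uniformly in $U$. If $x\le x_1$, choose $\Theta$ uniformly in $U\cap X$ or uniformly in $U\setminus X$, according to these rules:
\begin{itemize}
\item If $j=0$, then $\Theta\notin X$.
\item If $j=\Mb$, or if $j\ge1$ and $e_j(x)>d(x)$, then $\Theta\in X$.
\item Otherwise $\Theta\in X$ with a probability depending only on $x$, chosen so that $\Pr(\Theta\in X\mid x)=\xi$.
\end{itemize}
Then $\Pr(\Theta\in X\mid x)=x/K$ for every $x$. By symmetry $\Theta$ is uniform given $X$, so this is a support law.

{\bf The third rule can be met.} Let $1\le x\le x_1$. We have $\Pr(j\ge1\mid x)\ge\E[j/\Mb\mid x]=\xi$, and $\Pr(j=\Mb\mid x)\le\xi^{\Mb}=o(\xi)$. It therefore suffices to show that
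\[
\limsup\ \Pr(e_j(x)>d(x)\mid x)/\xi<1
\]
along every sequence in which $m\to\infty$ and $\xi$ converges, say to $\xi_0$.

A hypergeometric variable has the law of a sum of independent Bernoulli variables \cite{VM}. Here its variance is $\sigma(x)^2K/(K-1)$. If $\xi_0>0$, the central limit theorem gives the limit $\Phi(-z(\xi_0))/\xi_0<1$. If $\xi_0=0$, expanding the sixth moment of the centered sum gives $\E[e_j(x)^6\mid x]=O(\sigma^2+\sigma^6)$. Markov's inequality then gives
\[
\Pr(e_j(x)>d(x)\mid x)=O(\sigma^2m^{-3/2}+z^{-6})=O(\xi m^{-1/2}+\delta^{-6}\xi^{3/2})=o(\xi).
\]

{\bf Verification of \eqref{balance}.} Multiply all probabilities by the normalizing constant, and let
\[
q_j(x)=w_x\binom{\Mb}{j}\binom{M}{x-j}\Big/\binom Kx .
\]
Then $f^0_j(x)\le q_j(x)$, apart from the extra mass $K/\Mb$ at $j=x=0$. For $j\le x<j+M$, direct calculation gives
\begin{equation}\label{ratio1}
\frac{q_j(x+1)}{q_j(x)}=\frac{1+r_x}{1+s_x},\qquad s_x=\frac{Ke_j(x)+\Mb-j}{(x+1)\big((1-\xi)M-e_j(x)\big)}.
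\end{equation}
The denominator of $s_x$ is at most $KM$, so for large $m$,
\begin{equation}\label{left}
e_j(x)\le-\sqrt m\quad\Longrightarrow\quad q_j(x+1)\ge\Big(1+\frac{\sqrt m}{2M}\Big)q_j(x).
\end{equation}
Since $w_{x+1}\ge w_x$, we also have, for $j\le x\le j+M$,
\begin{equation}\label{ratio2}
q_{j+1}(x+1)\ge\frac{(\Mb-j)(x+1)}{(j+1)(K-x)}\,q_j(x).
\end{equation}
The factor in \eqref{ratio2} is at least $1$ when $e_j(x)\ge1$.

Fix $j<\Mb$. Let $x^*$ be the largest $x\in\{0,\dots,x_1\}$ with $e_j(x)\le d(x)+1$. The rules and \eqref{ratio2} give
\begin{align}
f_j^1(x)&=q_{j+1}(x+1)&&\text{for }x^*<x<x_1,\label{mid}\\
f_j^1(x)&=\tfrac{j+1}{\Mb}\,q_{j+1}(x+1)\ge4(V-1)\big(1-\tfrac j{\Mb}\big)q_j(x)&&\text{for }x\ge x_1.\label{top}
\end{align}
For $x>x_1$ we have $f_j^0(x)=(1-j/\Mb)q_j(x)$. For $x^*<x\le x_1$ and $j\ge1$ we have $f^0_j(x)=0$. For $j=0$ we have $x^*\ge\lfloor m^{1/4}K/\Mb\rfloor$, so the factor in \eqref{ratio2} exceeds $m^{1/4}$ when $x>x^*$. In every case, therefore, $f^1_j(x)\ge4(V-1)f^0_j(x)$ for $x>x^*$. So \eqref{balance} follows once we prove
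\begin{equation}\label{goal}
(V-1)\sum_{x\le x^*}f_j^0(x)\ \le\ \sum_{x>x^*}\big[f_j^1(x)-(V-1)f_j^0(x)\big],
\end{equation}
in which every bracket is at least $\frac34f^1_j(x)$. By compactness, it suffices to prove \eqref{goal} eventually along every sequence with $m\to\infty$ and $j/\Mb\to\xi_0\in[0,1]$.

\emph{Case 1: $0<\xi_0\le\xi_1$.} Put $\sigma_0=\sqrt{m\xi_0(1-\xi_0)}$ and $y=e_j(x)/\sigma_0$. Increasing $x$ by one increases $y$ by $\Delta_y=m/(M\sigma_0)=o(1)$. Uniformly for bounded $y$ we have $\xi\to\xi_0$, and \eqref{ratio1} gives
\[
\ln q_j(x+1)-\ln q_j(x)=(\zeta(\xi_0)-y+o(1))\Delta_y .
\]
Hence there is a scale $Z>0$ such that $q_j(x)=(1+o(1))Z\Delta_y\Phi'(y-\zeta(\xi_0))$ for bounded $y$. By \eqref{left}, the left tail decays exponentially in $y$, uniformly along the sequence. The value of $y$ at $x^*$ is at most $z(\xi_0)+o(1)$. So the left side of \eqref{goal} is at most $((V-1)P_0+o(1))Z$, where
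\[
P_0=\Phi(z(\xi_0)-\zeta(\xi_0))<\min(1/V,\,1-\xi_0).
\]
The factor in \eqref{ratio2} tends to $1$ for bounded $y$. If $\xi_0<\xi_1$, then by \eqref{mid} the right side of \eqref{goal} is at least $(1-P_0-o(1))Z$. This suffices because $P_0<1/V$. If $\xi_0=\xi_1$, the right side is at least $(\frac34\xi_1(1-P_0)-o(1))Z>Z/2$, while the left side is below $Z/4$.

\emph{Case 2: $\xi_0>\xi_1$.} For some constant $c>0$, \eqref{left} applies to all $x\le x_1+cK$. By \eqref{scales} and \eqref{top},
\[
\sum_{x\le x_1}q_j(x)\le e^{-\Omega(\Lambda)}\sum_{x>x_1}q_j(x)\le\Mb e^{-\Omega(\Lambda)}\sum_{x>x_1}f_j^1(x).
\]
Since $\Lambda\ge\sqrt{\Mb}$, this gives \eqref{goal}.

\emph{Case 3: $\xi_0=0$.} Since $d(x)=O(\sqrt m)=o(\Mb)$, we have $x^*/K\to0$. Let
\[
\tilde d(x)=\delta\sqrt m\,\xi^{1/4}+m^{1/4},\qquad \Delta=\lceil\tilde d(x^*)K/\Mb\rceil=o(K),\qquad a_x=\frac{\tilde d(x)}{M(\xi+1/\Mb)}.
\]
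The following estimates are uniform for $j\le x<x^*+\Delta$. We have $d(x)=(1+o(1))\tilde d(x)$ and $r_x=(4+o(1))a_x$. The ratio $e_j(x)/x$ is nondecreasing and $\tilde d(x)/x$ is decreasing, so $e_j(x)\le(1+o(1))\tilde d(x)$ for $x\le x^*$. Thus $e_j(x)\le(2+o(1))\tilde d(x)=o(M)$ on the whole range, and \eqref{ratio1} applies there. Moreover,
\[
\frac{Ke_j(x)+\Mb-j}{x+1}\le\min\Big(\Mb,\frac{e_j(x)^++1}{\xi}\Big)\le\frac{e_j(x)^++2}{\xi+1/\Mb},
\]
so $s_x\le(2+o(1))a_x$. It follows that $q_j(x+1)\ge(1+\frac14\min(a_x,1))q_j(x)$.

We have $\Delta\to\infty$. With $\xi'=\min(x,x^*)/K$, we also have
\[
\frac1{\Delta a_x}\le\frac{m\xi'+\tilde d(x^*)+1}{\tilde d(x^*)\,\tilde d(x)}\le\frac{\sqrt{\xi'}}{\delta^2}+\frac2{m^{1/4}}\to0 .
\]
Therefore $q_j(x)=o(q_j(x+\Delta))$, uniformly for $j\le x\le x^*$. Using \eqref{ratio2} and \eqref{mid},
\[
\sum_{x\le x^*}q_j(x)=o(1)\sum_{x^*<x\le x^*+\Delta}q_j(x)\le o(1)\sum_{x>x^*}f_j^1(x).
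\]
If $j=0$, the sum on the left is at least $x^*+1\ge K/\Mb$, so the extra mass at most doubles it. This proves \eqref{goal}.

{\bf Rate calculation.} Put $a=32Vm^{1/4}/M$. Then
\[
\ln w_K\le\frac{\Lambda}{K}\sum_{1\le x\le(1-\frac1{8V})K}\frac{\zeta(\xi)}{\sqrt{\xi(1-\xi)}}+\sum_{x=0}^{K}\ln\Big(1+\frac{a}{\xi+1/\Mb}\Big).
\]
The first term is $\Lambda$ times a Riemann sum of a function that is $O(\xi^{-3/4})$. It equals $(\gamma(1/V)+O(\delta)+o(1))\Lambda$. By comparison with an integral, the second term is at most
\[
aK+aK\min\{\ln(1+\Mb),\,1+\ln(1+1/a)\}=O(\Lambda m^{-1/4}\ln m)=o(\Lambda).
\]
Finally, $\Pr(X=\emptyset)\ge1/(1+\Mb w_K)$ and $\ln\Mb=o(\Lambda)$.
\end{proof}

Combining Lemmas \ref{lem:scheme} and \ref{lem:law} and letting $\delta\to0$ gives $\ln(1/\eps)\le(\gamma(1/V)+o(1))\Lambda$.

\subsection{Converse}
The converse in \cite{CWJ} changes $\Theta$ while holding $S$ fixed. Marginal privacy does not allow that step. We instead represent a scheme by a random monotone set function, and bound how fast its mean must decay.

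\subsubsection{From a scheme to a monotone function}
\begin{lemma}\label{lem:reduce}
Suppose that a rate $R>1-p$ is achievable. Then there is a bounded random function $g$ on the subsets of $[K]$, jointly distributed with $(\Theta,S)$, with the following properties.
\begin{enumerate}
\item[(G1)] $g$ is nonincreasing, $\E g(\emptyset)=1$, and $g([K])$ is a constant that is at least $1-(1-p)/R>0$.
\item[(G2)] $g$ is independent of $\Theta$, and $g$ is independent of $S$.
\item[(G3)] $\E g(B\cup\Theta)\le p\,\E g(B)$ for every random $B\subset U\setminus\Theta$ that is independent of $g$ given $(\Theta,S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $K$ is fixed and $L\to\infty$. The law of $Q_\cT$ given $(W,S)$ depends on $W$ only through $W_S$. By \eqref{privacy} it does not depend on $S$. Every index is missing from some $M$-set, so $Q_\cT$ is independent of $W$.

For $B\subset[K]$, let $\pi_\cT(B)$ be the probability, given $(Q_\cT,W)$, that $A_\cT$ is unchanged when $W_B$ is resampled uniformly. Put
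\[
h_\cT(B)=-L^{-1}\log_2\pi_\cT(B)\in[0,K].
\]
Then $h_\cT(\emptyset)=0$. Since $h_\cT$ is a function of $(Q_\cT,W)$, it is independent of $\Theta$ and independent of $S$. For $B\subset B'$, summing over the values of $A_\cT$ given $(Q_\cT,W_{B^c})$ shows that $\E[\pi_\cT(B')/\pi_\cT(B)]\le1$. Hence, for every $\eta>0$,
\begin{equation}\label{mono}
\Pr\big(h_\cT(B)>h_\cT(B')+\eta\big)\le2^{-\eta L}.
\end{equation}
Let $h=h_\cT$ for an independent uniform $T$-set $\cT$. Since
\[
L\,\E h_\cT([K])=H(A_\cT\mid Q_\cT)\le\sum_{n\in\cT}H(A_n\mid Q_n)
\]
for each fixed $\cT$, we have $\E h([K])\le pD/L$.

Now condition on a value of $(\Theta,S)$. For $B\subset U$, the messages $W_B$ are uniform given $(Q_{[N]},W_{B^c})$. So the mean of $Lh_\cT(B)$ is $H(A_\cT\mid Q_{[N]},W_{B^c})$. For $B\subset U\setminus\Theta$, Han's inequality and \eqref{correct} give
\begin{align}
L\,\E h(B\cup\Theta)&\ge p\,H(A_{[N]}\mid Q_{[N]},W_{(B\cup\Theta)^c})\notag\\
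&=p\big(L+H(A_{[N]}\mid Q_{[N]},W_{B^c})\big)-o(L)\ \ge\ pL\,(1+\E h(B))-o(L).\label{han}
\end{align}

Remove the conditioning, and pass to a subsequence along which the law of $(h,\Theta,S)$ converges weakly. In the limit both independence properties persist, and $h$ is nondecreasing by \eqref{mono}. Also $\E h([K])\le p/R$. Averaging \eqref{han} gives $\E h(B\cup\Theta)\ge p(1+\E h(B))$ for $B$ as in (G3). The function
\[
g(B)=1-\frac{1-p}{p}\big(h(B)-h([K])+\E h([K])\big)
\]
then has properties (G1)--(G3).
\end{proof}

\subsubsection{A Gaussian testing bound}
Let $\Gamma_\sigma(\xi)=\Phi(\Phi^{-1}(\xi)+\sigma)$. By the Neyman--Pearson lemma, this is the largest power of a test of size $\xi$ between two unit-variance Gaussians whose means differ by $\sigma$. It is continuous and concave on $[0,1]$, and nondecreasing in both $\xi$ and $\sigma$. We need the following standard instance of local asymptotic normality.

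\begin{lemma}\label{lem:test}
Fix $\sigma\ge0$. Consider a sequence of pairs $(P,P')$ of laws of independent bits, with means $\beta$ under $P$ and $\beta+\delta_k$ under $P'$. Suppose that
\[
\max_k|\delta_k|=o(\beta(1-\beta)),\qquad \sum_k\delta_k^2\le(\sigma^2+o(1))\beta(1-\beta).
\]
Then $\E_P\psi\le\Gamma_\sigma(\E_{P'}\psi)+o(1)$, uniformly over functions $\psi$ with values in $[0,1]$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $\E_{P'}\psi$ converges and $\sum_k\delta_k^2/(\beta(1-\beta))\to\sigma_0^2\le\sigma^2$. If the bits are $I_k$, then
\[
\frac{dP'}{dP}=\prod_k(1+Y_k),\qquad Y_k=\frac{\delta_k(I_k-\beta)}{\beta(1-\beta)}.
\]
Under $P$ the $Y_k$ are independent, centered and uniformly $o(1)$, and their total variance tends to $\sigma_0^2$. So $dP'/dP$ converges in law to $e^{\sigma_0G-\sigma_0^2/2}$, with $G$ standard normal. For each $\lambda\ge0$,
\[
\E_P\psi-\lambda\E_{P'}\psi\le\E_P(1-\lambda\,dP'/dP)^+\longrightarrow\max_\xi\big(\Gamma_{\sigma_0}(\xi)-\lambda\xi\big).
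\]
Optimizing over $\lambda$ and using concavity proves the claim.
\end{proof}

\subsubsection{Converse for arbitrary $(K,M,N,T)$}
Take any sequence of parameters with $m\to\infty$. For each member, choose $g$ as in Lemma \ref{lem:reduce} with $g([K])\ge\eps/2$. Let $F(b)$ be the mean of $g$ on an independent uniform $b$-set. Then $F$ is nonincreasing, $F(0)=1$ and $F(K)\ge\eps/2$. Put $\ell=\lceil\sqrt\Lambda\,\rceil$ and
\[
\alpha(\xi)=\big(\Phi^{-1}(1-p)-\Phi^{-1}(\xi)\big)\sqrt{(1-\xi)/\xi}.
\]
The function $\alpha$ is a decreasing bijection from $(0,1-p)$ onto $(0,\infty)$.

\begin{lemma}\label{lem:decay}
If $b_0/\Lambda\to a\in(0,\infty)$, then $\limsup\,\big(F(b_0+\ell)/F(b_0)\big)^{1/\ell}\le1-\alpha^{-1}(a)$.
\end{lemma}

\begin{proof}
Suppose not. Then there are constants $\xi\in(0,\alpha^{-1}(a))$ and $y>1-\xi$ such that $F(b_0+\ell)\ge y^\ell F(b_0)$ along a subsequence. We construct a test whose size is asymptotically at most $\xi$ and whose power is asymptotically at least $1-p$. This will contradict Lemma \ref{lem:test}. Put
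\[
t=\frac{b_0}{(1-\xi)K},\qquad \chi(g,B,k)=1-\frac{g(B\cup k)}{g(B)}\in[0,1].
\]
By \eqref{scales}, $tK\to\infty$ and $tK=O(\Mb/\sqrt m)$.

{\bf Step 1: Tilting.} Start with $(g,\Theta,U)$. Draw $b$ independently from the binomial law with parameters $(K,t)$, conditioned on $b_0\le b\le b_0+\ell$. Let $B$ be a uniform $b$-subset of $U$. Let $\nu$ be the resulting law, reweighted in proportion to $g(B)$.

By (G2), under $\nu$ and given $(g,B)$, the set $U$ is a uniform $\Mb$-superset of $B$. The law of $\Theta$ given $(g,B,U)$ is its original law given $(g,U)$. Writing $\nu_b=\nu(|B|=b)$, we have
\begin{equation}\label{nub}
\frac{\nu_{b+1}}{\nu_b}=\frac{1+o(1)}{1-\xi}\cdot\frac{F(b+1)}{F(b)}\qquad\text{uniformly for }b_0\le b<b_0+\ell.
\end{equation}
Hence $\nu_{b_0}\le((1-\xi)/y+o(1))^\ell$, and so $b_0\nu_{b_0}\to0$. It also follows from \eqref{nub} that
\begin{equation}\label{size}
\E_\nu\,\frac1K\sum_{k}\chi(g,B,k)\le1-\sum_b\nu_b\frac{F(b+1)}{F(b)}\le\xi+o(1).
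\end{equation}

Let $B'$ be a uniform $(b-1)$-subset of $U\setminus\Theta$. Before reweighting,
\[
\E[g(B)\mathbf 1\{\Theta\in B\}\mid b]\le\frac b{\Mb}\,\E g(B')\le\frac{b}{\Mb-b+1}F(b-1).
\]
With \eqref{nub}, this gives $\nu(\Theta\in B)\le\nu_{b_0}+O(\Lambda/\Mb)=o(1)$. Applying (G3) for each $b$, we obtain
\begin{equation}\label{power}
\E_\nu\,\chi(g,B,\Theta)\ge(1-p)\,\nu(\Theta\notin B)\ge1-p-o(1).
\end{equation}
From now on $(g,B)$ has the law $\nu$.

{\bf Step 2: Completing $B$ to a $t$-random set.} Let $t_k=\nu(k\in B\mid g,B\cap[k-1])$. Let $t_k'$ be the conditional probability, given the same variables, that $k\in B$ and $|B|=b_0$.

Since $g$ is nonincreasing, deleting $k$ from a set of size greater than $b_0$ multiplies its weight by at least $(1-t)/t$. Therefore $(t_k-t_k')(1-t)\le t(1-t_k)$, which gives $t_k\le t+t_k'$. Thus
\[
\sum_k\E(t_k-t)^+\le\sum_k\E t'_k= b_0\nu_{b_0}=o(1).
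\]
Given $(g,B)$, build a set $\tilde B$ by making independent decisions for the different $k$:
\begin{itemize}
\item If $k\in B$, include it with probability $\min(1,t/t_k)$.
\item If $k\notin B$, include it with probability $\rho_k=(t-t_k)^+/(1-t_k)\in[0,t]$.
\end{itemize}
Given $g$, $B\cap[k-1]$ and $\tilde B\cap[k-1]$, the element $k$ is included with probability exactly $t$. So $\tilde B$ is $t$-random and independent of $g$. By the last display, $B\subset\tilde B$ with probability $1-o(1)$.

It follows that $|\tilde B\setminus B|/(tK)\to\xi$ in probability. Given $(g,B)$, the variable $|\tilde B\setminus B|$ has mean $\sum_{k\notin B}\rho_k$ and variance at most $tK$. So $\sum_{k\notin B}\rho_k/(tK)\to\xi$ in probability as well. Since $\rho_k^2\le t\rho_k$, with probability $1-o(1)$ we have
\begin{equation}\label{var}
\sum_{k\notin B}(\rho_k-\xi t)^2\le(\xi(1-\xi)+o(1))\,t^2K .
\end{equation}

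{\bf Step 3: A demand that is nearly independent of $B$.} Define $\beta,\beta',\beta''$ by
\[
\beta K=\Mb-m^{3/4},\qquad(1-\beta')(1-\xi t)=1-\beta,\qquad1-\beta''=(1-t)(1-\beta').
\]
All three are asymptotic to $\Mb/K$, and their complements are asymptotic to $M/K$.

Given $g$ and a set $X$, generate a demand $\Theta[X]$ as follows. Choose a uniform $\Mb$-superset of $X$, or a uniform $\Mb$-subset of $X$ if $|X|>\Mb$. Call it $U'$. Then draw $\Theta[X]\in U'$ from the original law of $\Theta$ given $g$ and $U=U'$.

Let $X'$ be the union of $\tilde B$ and an independent $\beta'$-random set, and put $\Theta'=\Theta[X']$. The set $X'$ is $\beta''$-random and independent of $g$. So $U'$ is uniform given $g$, and by (G2) the demand $\Theta'$ is uniform given $g$. We claim that
\begin{equation}\label{size2}
\E\,\chi(g,B,\Theta')\le\xi+o(1).
\end{equation}

Fix $g$ and $\theta\in[K]$. The law of $X'\setminus\theta$ given $\Theta'=\theta$ has, relative to its unconditional product law, the density
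\[
K\Pr(\Theta'=\theta\mid g,X'\setminus\theta)\le K\Pr(\theta\in U'\mid X'\setminus\theta)\le K\beta''+\Mb\le3\Mb .
\]
Its divergence from the product law is therefore at most $\ln(3\Mb)$. Given $(g,X',\Theta')$, the set $\tilde B$ retains each element of $X'$ independently with probability $\tau=t/\beta''=O(m^{-1/2})$. Suppose that
\begin{equation}\label{sdpi}
\mathrm{KL}(\tau u\,\|\,\tau\beta'')\le\eta\,\mathrm{KL}(u\,\|\,\beta'')\qquad\text{for all }u\in[0,1].
\end{equation}
Then, given $g$ and $\Theta'=\theta$, the divergence of $\tilde B\setminus\theta$ from its product law is at most $\eta\ln(3\Mb)$. This is the usual tensorization argument \cite{AG}. Expand the divergence by the chain rule. By convexity, conditioning on the earlier coordinates of $X'$ in place of those of $\tilde B$ can only increase each term. Then apply \eqref{sdpi} term by term.

We can always take $\eta=\tau$, by convexity. If $\Mb\le M^2$, then $\ln(3\Mb)=O(\ln m)$, so $\eta\ln(3\Mb)\to0$. If $\Mb>M^2$, then $1-\beta''=O(K^{-1/2})$, and we use
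\[
\mathrm{KL}(\tau u\|\tau\beta'')\le\frac{\tau(u-\beta'')^2}{\beta''(1-\tau\beta'')},\qquad
\mathrm{KL}(u\|\beta'')\ge\frac{(u-\beta'')^2}{2\beta''-1}\ln\frac{\beta''}{1-\beta''}.
\]
The first is the chi-square bound. The second is the binary case of the refined Pinsker inequality of \cite{OW}. Together they give $\eta=O(\tau/\ln K)$, so again $\eta\ln(3\Mb)\to0$.

The remaining element $\theta$ lies in $\tilde B$ with probability at most $\tau$ under both laws. By Pinsker's inequality, $(g,\tilde B,\Theta')$ is therefore within total variation $o(1)$ of the law in which $\Theta'$ is uniform and independent of $(g,\tilde B)$. Since $B$ and $\Theta'$ are independent given $(g,\tilde B)$, the same holds for $(g,B,\Theta')$. Now \eqref{size2} follows from \eqref{size}.

{\bf Step 4: Comparing the two demands.} Let $X$ be the union of $B$ and an independent $\beta$-random set. Given $B$, its size has mean $\Mb-m^{3/4}+O(\sqrt m)$ and variance $O(m)$. So $|X|\le\Mb$ with probability $1-o(1)$. On this event, a uniform $\Mb$-superset of $X$ is a uniform $\Mb$-superset of $B$, by symmetry. Hence \eqref{power} gives
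\begin{equation}\label{power2}
\E\,\chi(g,B,\Theta[X])\ge1-p-o(1).
\end{equation}
Since $B\cup X'=X'$ with probability $1-o(1)$, \eqref{size2} gives
\begin{equation}\label{size3}
\E\,\chi(g,B,\Theta[B\cup X'])\le\xi+o(1).
\end{equation}

Condition on $(g,B)$. Both $X$ and $B\cup X'$ contain $B$ and have independent coordinates outside $B$. Their means are $\beta$ and $\beta+\delta_k$, where
\[
\delta_k=(1-\beta)\frac{\rho_k-\xi t}{1-\xi t}.
\]
We have $|\delta_k|/(\beta(1-\beta))=O(t/\beta)=o(1)$. On the event \eqref{var},
\[
\sum_{k\notin B}\frac{\delta_k^2}{\beta(1-\beta)}\le(1+o(1))\frac M{\Mb}\,\xi(1-\xi)\,t^2K\longrightarrow\sigma^2:=\frac{a^2\xi}{1-\xi}.
\]
Apply Lemma \ref{lem:test} to the function that maps a set $Y$ to the conditional mean of $\chi(g,B,\Theta[Y])$. Then average over $(g,B)$, using the concavity of $\Gamma_\sigma$. By \eqref{power2} and \eqref{size3}, we get $1-p\le\Gamma_\sigma(\xi)$. This says that $a\ge\alpha(\xi)$, which contradicts $\xi<\alpha^{-1}(a)$.
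\end{proof}

To finish, for $a>0$ let $b(a)=\ell\lfloor a\Lambda/\ell\rfloor$. Define
\[
\phi(a)=\frac1\ell\ln\frac{F(b(a))}{F(b(a)+\ell)}
\]
when $b(a)+\ell\le K$, and $\phi(a)=0$ otherwise. Then $\phi\ge0$, and telescoping gives $-\ln F(K)\ge\Lambda\int_0^\infty\phi(a)\,da$. Since $\Lambda=o(K)$, Lemma \ref{lem:decay} applies to every fixed $a$. By Fatou's lemma and Fubini's theorem,
\[
\liminf\frac{\ln(2/\eps)}{\Lambda}\ge\int_0^\infty-\ln\big(1-\alpha^{-1}(a)\big)\,da=\int_0^{1-p}\frac{\alpha(\xi)}{1-\xi}\,d\xi=\gamma(p).
\]
This completes the proof of Theorem \ref{thm:1}.

\section{Proof of Theorem \ref{thm:2}}\label{sec:T2}
By Theorem \ref{thm:1}, there is a number $m_0$, depending only on $N$ and $T$, such that the claim holds whenever $\min(M,\Mb)\ge m_0$. Suppose that $\min(M,\Mb)<m_0$. Then
\begin{equation}\label{close}
\frac K{M+1}\le\Mb\le(m_0+1)\frac K{M+1}.
\end{equation}
Both $\Mb$ and $K/(M+1)$ are thus within a constant factor of their geometric mean.

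\subsection{Achievability}
The jointly private scheme of \cite{CWJ} gives $\kappa\le\Mb$. By \eqref{close}, this suffices.

\subsection{Converse}
Take $g$ from Lemma \ref{lem:reduce}. Let $B$ be an independent $t$-random set, and put $\tilde F(t)=\E g(B)$. We integrate over $t$, as in the area theorem for erasure channels \cite{AKB}. Since $\Theta$ is uniform and independent of $(g,B)$,
\begin{align*}
-\tilde F'(t)&=\sum_{k=1}^K\E[g(B\setminus k)-g(B\cup k)]=K\,\E[g(B\setminus\Theta)-g(B\cup\Theta)]\\
&\ge K(1-t)^M(1-p)\,\E g\big((B\cap U)\setminus\Theta\big)\\
&\ge K(1-t)^M(1-p)\,\tilde F(t).
\end{align*}
The first inequality keeps only the event $B\cap S=\emptyset$ and uses (G3). The second uses (G1). Integrating from $\tilde F(0)=1$ gives $\tilde F(1)\le\exp(-(1-p)K/(M+1))$. Letting $R\to C$, we obtain
\[
\kappa\ge\frac{1-p}{\ln(1/p)}\cdot\frac K{M+1}.
\]
With \eqref{close}, this completes the proof of Theorem \ref{thm:2}.

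\section{Conclusion}\label{sec:con}
For fixed $T<N$, hiding the desired index and the cached set separately leaves an effective number of messages of order $\sqrt{K(K-M)/(M+1)}$. For non-colluding databases, the leading constant is determined when $M$ and $K-M$ both grow. The equality of private and public side information found in \cite{CWJ} therefore depends on hiding the relation between the demand and the cache.

For $T\ge2$ the two constants in Theorem \ref{thm:1} differ, and we do not know whether the true constant depends only on $T/N$. The exact capacity for general finite $K$ and $M$ also remains open, as does the question of whether fixed-length answers can attain the square-root order.

\end{document}
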